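\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bJ}{\boldsymbol{J}}

\begin{document}

\title{Trapdoors at Shannon's bound for random codes\\ over large prime fields, from learning with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study public-key cryptosystems in which the ciphertext is a corrupted codeword of a public linear code. For every rational limiting rate in $(0,1)$, and every prime alphabet size that is a sufficiently large polynomial in the code length, we construct codes whose private key corrects Gaussian noise up to $1-o(1)$ times Shannon's limit in polynomial time. Under the learning with errors (LWE) assumption, the generator matrix is indistinguishable from a uniformly random one. The earlier trapdoors known to us with this guarantee lose a polynomial factor in the noise. The construction can hide any code of the same rate over a small prime field, such as a Gallager-type code. It also gives lattice trapdoors within a factor $1+o(1)$ of Hadamard's bound and, under the ring version of LWE, a system with nearly linear key size, encryption time and decryption time. Binary public codes are not covered.
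\end{abstract}

Shannon's coding theorem is proved by choosing the code at random~\cite{Shannon}. On an additive channel a random linear code tolerates as much noise as any code of its rate, but no efficient way of decoding it is known, and practical codes owe their decoders to some special structure. McEliece~\cite{McEliece} turned this contrast into a cryptosystem by keeping the structure secret and publishing only a generator matrix. Ideally one code would have both properties in full. To the public it would be a random code, while its owner would decode it efficiently at every noise level that Shannon's bound allows.

One proposal in this direction is due to Saad, Kabashima and Murayama~\cite{SKM,KMS}. Treating the sparse codes of Gallager and of MacKay and Neal (MN)~\cite{MN} as Ising models, they predicted that a fixed connectivity suffices to saturate Shannon's bound. For one family of degrees this has now been proved, as has the efficient decoding of its spatially coupled version~\cite{Kasai}. They also suggested publishing a dense generator matrix of an MN code, and argued that an eavesdropper then faces the flat landscape of a random energy model. That argument presupposes that the public matrix may be treated as random. This is the weak point of such systems, since a sparse construction can leave short words in the dual code~\cite{MRS}.

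Trapdoors whose public matrix provably looks random are known over large alphabets~\cite{Ajtai,AP,MP,YJW}. They typically take a simple `gadget' code and disguise it by a secret integer transformation. Undoing the transformation amplifies the noise by a polynomial factor, so these codes work far from capacity. NTRU keys come within a constant factor of the best possible lattice basis at rate $1/2$~\cite{DLP}, and the lattice isomorphism approach allows any decodable lattice to serve as a key~\cite{DvW}. Both rest on assumptions of their own, and neither publishes an unstructured random code. Here we show that, for a large polynomial alphabet and under Regev's standard learning with errors assumption~\cite{Regev}, the loss can be removed altogether.

In the scenario we consider, a message $\bxi\in\F_q^N$ is encoded by a public $M\times N$ matrix $G$, and the receiver obtains
\begin{equation}\label{eq:channel}
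\bJ=G\bxi+\bz \pmod q .
\end{equation}
By \emph{noise of width} $\sigma$ we mean independent entries $\lfloor\sigma g\rceil$, where $g$ is a standard Gaussian variable and $\lfloor\cdot\rceil$ is the nearest integer. For $1\ll\sigma\ll q$ this channel has capacity $\ln q-\frac12\ln(2\pi e\sigma^2)+o(1)$, so Shannon's critical width is
\[
\sigma_c=q^{\,1-N/M}/\sqrt{2\pi e}\, .
\]
Random codes attain it under exhaustive decoding, and no code can be decoded reliably at a fixed multiple of $\sigma_c$ greater than one~\cite{Shannon,Loeliger}.

We fix the rate $R=1-j/t$, with integers $0<j<t$, and let $m\to\infty$ through multiples of $\binom tj$. Let $q$ be any prime with $m^{46t}\le q\le m^{O(1)}$, and put
\[
N=Rm,\qquad u=\lceil m/\ln^3 m\rceil,\qquad \ell=\lceil\log_2q\rceil,\qquad h=4u\ell,\qquad M=m+h .
\]
Then $N/M\to R$, and more precisely
\begin{equation}\label{eq:rate}
q^{N/M}=\bigl(1+O(1/\ln m)\bigr)\,q^R .
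\end{equation}
All statements concern sufficiently large $m$, and $\|\cdot\|$ is the Euclidean or operator norm. A probability is \emph{negligible} if it is $m^{-\omega(1)}$. Two distributions are \emph{indistinguishable} if circuits of polynomial size tell them apart with only negligible advantage.

The \emph{LWE assumption} states the following, for any prime $q$ and any number of rows that are polynomially bounded in $u$. If $L$ is a uniform matrix over $\F_q$ with $u$ columns, $s\in\F_q^u$ is uniform and $e$ is noise of width at least $\sqrt u$, then $(L,Ls+e)$ is indistinguishable from a uniform pair. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors~\cite{Regev}.

\begin{theorem}\label{thm:main}
With the parameters above, one can sample in polynomial time a matrix $G\in\F_q^{M\times N}$ and a private key with the following properties.

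{\rm(a)} For noise of any width $\sigma\le\bigl(1-5(\ln M)^{-1/3}\bigr)\sigma_c$, the key holder recovers $\bxi$ from $\bJ$ in polynomial time, except with negligible probability over the key and the noise.

{\rm(b)} Under the LWE assumption, $G$ is indistinguishable from a uniform matrix. If also $\sigma\ge\sqrt u$ and the first $u$ entries of $\bxi$ are uniform random padding, then $(G,\bJ)$ is indistinguishable from a uniform pair, whatever the other $N-u$ entries are.
\end{theorem}

The mechanism is easiest to see at rate $1/2$ with the composite modulus $q=b^2$. Consider the code $\{(\bxi,(bI+E)\bxi)\}$, where $E$ is a small integer matrix. It is a shear of the gadget code with $E=0$, and undoing the shear multiplies the noise by about $\|E\|$. However, $(bI+E)(bI-E)=qI-E^2$, so the integer vectors that reduce to codewords have as a basis the columns of
\[
\begin{pmatrix} bI-E & I\\ -E^2 & bI+E\end{pmatrix}.
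\]
Once $b\gg\|E\|^2$ this is almost $b$ times the identity. The sheared code is thus as good as the original, and the shear need not be undone. Adding a random matrix of low rank to $E$ makes the code look uniform, and the receiver can remove that term with the help of a few extra symbols.

Several ingredients are borrowed. Masking by a low-rank matrix plus noise comes from~\cite{lossy}, the extra symbols use the trapdoor of Micciancio and Peikert~\cite{MP}, and nearly scalar secret bases were proposed, without a proof of security, in~\cite{GGH}. What we add is a gadget that is almost invariant under the secret shear and that can imitate a prescribed code.

We first construct this gadget. For a prime $r$ and a linear code $\cC\subset\F_r^m$, let $\Lambda(\cC)$ be the lattice of integer vectors whose residues belong to $\cC$. Conversely, a lattice between $r\Z^m$ and $\Z^m$ of index $r^{m-N}$ arises in this way from a code of dimension $N$. We also allow the trivial case $r=1$, in which $\Lambda(\cC)$ means $\Z^m$. The next two lemmas move a code from the alphabet $\F_r$ to $\F_q$ while hardly changing the shape of its lattice. They are an elementary and explicit instance of the density of Hecke points~\cite{GM}.

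\begin{lemma}\label{lem:block}
Let $\theta=(q/r)^{1/t}$ be sufficiently large in terms of $t$, and let $\Sigma_1=\mathrm{diag}(1,\ldots,1,r)$ be of size $t$. One can compute an integer matrix $F$ with $\det F=q$ and $\|\theta^{-1}F\Sigma_1^{-1}-I\|=O(r\theta^{-1/3})$.
\end{lemma}

\begin{proof}
Put $b=\lfloor\theta-\theta^{2/3}\rfloor$ and write $q=\sum_{i=1}^t a_ib^{i-1}$, with $0\le a_i<b$ for $i<t$ and $a_t=\lfloor q/b^{t-1}\rfloor$. Let $a=(a_1,\ldots,a_{t-1})$, let $Y$ have ones on the superdiagonal and zeros elsewhere, and for a row vector $v$ set
\[
F_0=\begin{pmatrix} bI&0\\ a&a_t\end{pmatrix},\qquad V(v)=\begin{pmatrix} I&0\\ v&1\end{pmatrix}.
\]
In $F_0-Y$, adding $b^{i-1}$ times column $i$ to the first column for each $i>1$ turns that column into $(0,\ldots,0,q)^T$. The corresponding cofactor is $1$, so $\det(F_0-Y)=q$.

The digits $a$ may be as large as $b$, and we now reduce them. Let $c=a_t-rb$. Since $q/b^{t-1}-rb=r(\theta^t-b^t)/b^{t-1}$, we have $r\theta^{2/3}\le c\le 2tr\theta^{2/3}$. Take $v_i=\lfloor a_i/c\rfloor$, so that $0\le rv_i\le\theta^{1/3}$, and define
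\[
F=V(rv)\,(F_0-Y)\,V(-v)=\begin{pmatrix} bI&0\\ a-cv&a_t\end{pmatrix}-V(rv)\,Y\,V(-v).
\]
Then $\det F=q$. The entries of $a-cv$ lie in $[0,c)$, and the last term has norm $O(\theta^{2/3})$. Hence $\|F-\theta\Sigma_1\|=O(r\theta^{2/3})$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $r\le m$, let $\cC\subset\F_r^m$ have dimension $N$ (or let $r=1$), and put $\tau=(q/r)^{1-R}$. In polynomial time one can compute a code $\cC_0\subset\F_q^m$ of dimension $N$ and a rational matrix $T_0$ such that
\[
\Lambda(\cC_0)=T_0\Lambda(\cC),\qquad \|\tau^{-1}T_0-I\|=O(m^{-10}).
\]
\end{lemma}

\begin{proof}
A systematic generator matrix of $\cC$ gives $\Lambda(\cC)=W\Sigma\,\Z^m$, where $\Sigma=\mathrm{diag}(I_N,rI_{m-N})$ and, up to the order of its rows, $W=\bigl(\begin{smallmatrix}I&0\\ C&I\end{smallmatrix}\bigr)$ with the entries of $C$ in $[0,r)$. Thus $W$ is unimodular and $\|W^{\pm1}\|\le 2m^2$.

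Here $\theta\ge m^{45}$, so the error in Lemma~\ref{lem:block} is $O(m^{-14})$. Pass to the exterior power $\wedge^jF$, the matrix of $j\times j$ minors of $F$; this operation respects products. As $\det F=q$ is prime, $F=V_1\,\mathrm{diag}(1,\ldots,1,q)\,V_2$ with $V_1,V_2$ unimodular. Therefore $\wedge^jF$ is, up to unimodular factors, a diagonal matrix in which a fraction $\binom{t-1}{j-1}/\binom tj=1-R$ of the entries equal $q$ and the others equal $1$. The same fraction of the diagonal entries of $\wedge^j\Sigma_1$ equal $r$.

Let $\hat F$ be the direct sum of $m/\binom tj$ copies of $\wedge^jF$, with coordinates ordered so that the corresponding sum of copies of $\wedge^j\Sigma_1$ is $\Sigma$. Since $\theta^j=\tau$, we have $\|\tau^{-1}\hat F\Sigma^{-1}-I\|=O(m^{-14})$. The lattice $W\hat F\Z^m$ contains $q\Z^m$ and has index $q^{m-N}$, so it equals $\Lambda(\cC_0)$ for a code of dimension $N$. Take $T_0=W\hat F\Sigma^{-1}W^{-1}$. Conjugation by $W$ increases the error by a factor of at most $4m^4$.
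\end{proof}

We also need one efficiently decodable code that approaches capacity over a small alphabet. Forney's concatenation~\cite{Forney}, with the usual averaging over inner codes~\cite{Loeliger}, provides it. We include the argument because the decoder has to tolerate a small arbitrary perturbation.

\begin{lemma}\label{lem:base}
Let $d=\lceil\ln m\rceil$ and $\epsilon=d^{-1/3}$, let $r$ be a prime in $[d^t,2d^t]$, and put $\sigma_0=e^{-4\epsilon}r^{1-R}/\sqrt{2\pi e}$. One can sample in polynomial time a code $\cC\subset\F_r^m$ of dimension $N$, with a polynomial-time decoder, such that the following holds. Let $x$ have independent centred Gaussian entries of standard deviation at most $\sigma_0$. Except with negligible probability over $\cC$ and $x$, the decoder recovers every rational $z$ with $\|z-x\|<1$ from any representative of $z+\Lambda(\cC)$.
\end{lemma}

\begin{proof}
Note that $r^R\ge d$ and $r^{1-R}\ge d$. Form $\nu=\lfloor m/d\rfloor$ blocks of length $d$, and fix any remaining code symbols to zero. In each block use an independent uniform subspace of $\F_r^d$ of dimension $k=\lceil Rd\rceil+1$. Concatenate with a Reed--Solomon code of length $\nu$ over $\F_{r^k}$ having $2\lfloor\nu/4d\rfloor$ check symbols. The dimension is at least $(Rd+1)(1-1/2d)(m/d-1)\ge N$, and we let $\cC$ be a subcode of dimension $N$.

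Put $\rho=e^{\epsilon}\sigma_0\sqrt d$. Call a block with noise $\bar x$ \emph{good} if $\|\bar x\|\le\rho$ and every point of the inner lattice within distance $\rho+2$ of $\bar x$ lies in $r\Z^d$. The first condition fails with probability at most $e^{-\epsilon^2d}$, by the Chernoff bound. The number of integer points within distance $\rho+2$ of $\bar x$ is at most the volume of a ball of radius $\rho+2+\sqrt d/2\le e^{2\epsilon}\sigma_0\sqrt d$, where we used $\epsilon\sigma_0\to\infty$. Each such point outside $r\Z^d$ belongs to the inner lattice with probability at most $r^{k-d}$. So the second condition fails with probability at most
\[
r^{k-d}\bigl(2\pi e\,e^{4\epsilon}\sigma_0^2\bigr)^{d/2}\le r^2e^{-2\epsilon d}.
\]
The blocks are therefore bad independently, each with probability $o(1/d)$. By Hoeffding's inequality at most $\lfloor\nu/4d\rfloor$ of them are bad, except with negligible probability. Also $\|x\|_\infty\le r/4$ except with probability $2me^{-d^2/2}$, since $r/\sigma_0\ge4d$.

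Given $\lambda+z$ with $\lambda\in\Lambda(\cC)$, find a closest inner lattice point in each block. This takes time $2^{O(d)}$ times a polynomial in the input length~\cite{MV}. In a good block the result differs from $\lambda$ by a lattice point within distance $\rho+2$ of $\bar x$, so it is correct modulo $r$. The Reed--Solomon decoder then gives all of $\lambda$ modulo $r$. This determines $z$, because $\|z\|_\infty<r/2$.
\end{proof}

We now turn to the cryptosystem. Start from any code $\cC$ as in Lemma~\ref{lem:lift}, and order the $m$ coordinates so that $\cC_0=\{(x,X_0x):x\in\F_q^N\}$. The $M$ positions are split into three groups, of sizes $N$, $m-N$ and $h$, which we indicate by the subscripts $1,2,3$. The public matrix is
\begin{equation}\label{eq:key}
G=P\begin{pmatrix}I\\ X\end{pmatrix}D,\qquad
X=\begin{pmatrix}X_0\\0\end{pmatrix}+\begin{pmatrix}L_2\\L_3\end{pmatrix}S+r\begin{pmatrix}E_2\\E_3\end{pmatrix}\pmod q .
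\end{equation}
Here $P$ is a uniform permutation matrix, $D$ is a uniform invertible $N\times N$ matrix, and $S\in\F_q^{u\times N}$ and $L_2\in\F_q^{(m-N)\times u}$ are uniform. The matrix $E=\binom{E_2}{E_3}$ is noise of width $\sqrt u$, in which entries exceeding $u$ in absolute value are replaced by zero. This changes $E$ with negligible probability and ensures $\|E\|\le m^2$. Finally, as in~\cite{MP}, let $\Gamma=I_u\otimes(1,2,\ldots,2^{\ell-1})^T$, choose $L_0\in\F_q^{3u\ell\times u}$ and $Q_0\in\{0,1\}^{u\ell\times3u\ell}$ uniformly, and set
\[
L_3=\begin{pmatrix}L_0\\ \Gamma-Q_0L_0\end{pmatrix},\qquad Q=(Q_0\ \ I),\qquad\text{so that}\quad QL_3=\Gamma .
\]
All these choices are independent, and together they form the private key. We write $P^{-1}\bz=(\bz_1,\bz_2,\bz_3)$ and $\bz'=(\bz_1,\bz_2)$.

\begin{theorem}\label{thm:hide}
Let $r\le m$ be prime and let $\cC\subset\F_r^m$ be any linear code of dimension $N$, or let $r=1$. Put $\tau=(q/r)^{1-R}$ and let $G$ be given by~\eqref{eq:key}.

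{\rm(a)} Whenever $\|\bz\|_\infty\le m\tau$, the key holder can compute from $\bJ$ a representative of $z+\Lambda(\cC)$, where $z$ is a rational vector with $\|z-\bz'/\tau\|\le m^{-3/2}$. From $\bJ$ and $z$ he can compute $\bxi$. Both steps take polynomial time.

{\rm(b)} Under the LWE assumption, the conclusions of Theorem~\ref{thm:main}(b) hold, even if $\cC$ is public. They remain valid if an independent, efficiently sampled vector is added to the noise.
\end{theorem}

The authorised user first removes the low-rank term, and then decodes the sheared code directly.

\begin{proof}[Proof of Theorem~\ref{thm:hide}(a)]
Put $x=D\bxi$ and $s=Sx$, and write $P^{-1}\bJ=(\bJ_1,\bJ_2,\bJ_3)$. Since $\bJ_1=x+\bz_1$,
\[
Q(\bJ_3-rE_3\bJ_1)=\Gamma s+e,\qquad e=Q(\bz_3-rE_3\bz_1).
\]
We have $\|e\|_\infty\le m^5\tau<q/6$, because $q/\tau\ge q^R\ge m^{46}$. For each entry $\bar s$ of $s$ the user thus knows $y_i=2^i\bar s+e_i$ modulo $q$, for $0\le i<\ell$. The residue of $2y_i-y_{i+1}$ determines the integer $2e_i-e_{i+1}$, and a telescoping sum of these gives $2^{\ell-1}e_0-e_{\ell-1}$. As $|e_{\ell-1}|<2^{\ell-2}$, rounding gives $e_0$ and hence $\bar s$.

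Knowing $s$, he forms
\[
y=\begin{pmatrix}\bJ_1\\ \bJ_2-L_2s\end{pmatrix}=U\begin{pmatrix}x\\X_0x\end{pmatrix}+\bz'\pmod q,\qquad
U=\begin{pmatrix}I&0\\ rE_2&I\end{pmatrix}.
\]
The matrix $U$ is unimodular, so any integer lift of $y$ lies in $\bz'+U\Lambda(\cC_0)$. Both $U$ and $U^{-1}$ are congruent to $I$ modulo $r$, and therefore map $\Lambda(\cC)$ onto itself. It follows that
\begin{equation}\label{eq:conj}
U\Lambda(\cC_0)=UT_0\Lambda(\cC)=T\Lambda(\cC),\qquad T=UT_0U^{-1}.
\end{equation}
Conjugation leaves the scalar part of $T_0$ unchanged. Since $\|U^{\pm1}\|\le2m^3$, Lemma~\ref{lem:lift} gives $\|\tau^{-1}T-I\|=O(m^{-4})$, and so $\|\tau T^{-1}-I\|\le m^{-3}$.

Set $z=T^{-1}\bz'$. By~\eqref{eq:conj}, $T^{-1}y$ represents $z+\Lambda(\cC)$, and $\|z-\bz'/\tau\|\le m^{-3}\|\bz'\|/\tau\le m^{-3/2}$. Given $z$, the user finds $\bz'=Tz$ and then $\bxi=D^{-1}(\bJ_1-\bz_1)$.
\end{proof}

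\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\cC$ from Lemma~\ref{lem:base}. By~\eqref{eq:rate},
\[
\tau\sigma_0=e^{-4\epsilon}q^{1-R}/\sqrt{2\pi e}\ \ge\ \bigl(1-5(\ln M)^{-1/3}\bigr)\sigma_c\ \ge\ \sigma .
\]
Hence $\bz'=\lfloor\tau x\rceil$, where $x$ is Gaussian, independent of $\cC$, with standard deviation at most $\sigma_0$. As $\sigma_0$ is polylogarithmic in $m$, the bound $\|\bz\|_\infty\le m\tau$ fails with negligible probability. When it holds, $\|z-x\|\le m^{-3/2}+\sqrt m/\tau<1$. Lemma~\ref{lem:base} recovers $z$, and Theorem~\ref{thm:hide}(a) recovers $\bxi$.
\end{proof}

The case $r=2$ lets an Ising model serve as the private decoder, as was intended in~\cite{SKM}. Let $\cC$ be a binary code of dimension $N$, for instance an MN code decoded by belief propagation, with average block error probability $P_e$ at flip rate $p$. Use the noise $\lfloor\tau(\beta_i+\upsilon_i)\rceil$ plus independent noise of width $\sqrt u$, where $\beta_i\in\{0,1\}$ equals $1$ with probability $p$ and $\upsilon_i$ is uniform on $|\upsilon|\le\frac12-\frac1m$. Except with negligible probability, rounding the representative $\lambda+z$ gives $\lambda+\beta$. Modulo $2$ this is a codeword of $\cC$ with flips $\beta$. After adding a random codeword we apply the binary decoder to obtain $\beta$, and with it $\lambda$ and $z$. Decryption thus fails with probability $P_e$ plus a negligible term. The noise has entropy $\log_2\tau+H_2(p)+o(1)$ bits per symbol, where $H_2$ is the binary entropy. The public code is therefore $1-H_2(p)-R+o(1)$ bits per symbol below capacity, which is the gap of the binary code itself.

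The case $r=1$ gives the other standard form of a trapdoor, a full set of short dual vectors, as used in signature schemes~\cite{GPV}.

\begin{theorem}\label{thm:dual}
Let $G$ be given by~\eqref{eq:key} with $r=1$. In polynomial time the key holder can correct every $\bz$ with $\|\bz\|_\infty\le(\frac12-\frac1m)q^{1-R}$, and can compute $M$ linearly independent vectors of length at most $(1+o(1))q^{N/M}$ in the lattice $\{y\in\Z^M:y^TG\equiv0 \pmod q\}$. For no matrix $G$ of rank $N$ can either bound be improved by more than a factor $1+o(1)$.
\end{theorem}

\begin{proof}
For such $\bz$ we have $\|z\|_\infty<\frac12$, so $z$ is determined by $z+\Z^m$. The optimality statements follow from the count $q^{M-N}$ of syndromes, and from Hadamard's inequality for a lattice of determinant $q^N$.

To find the short vectors we may take $P=I$. By~\eqref{eq:key} and~\eqref{eq:conj}, the vector
\begin{equation}\label{eq:dual}
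(v_1-E_3^Ty_3,\ v_2,\ y_3)
\end{equation}
lies in the lattice if $(v_1,v_2)$ is orthogonal to $T\Z^m$ modulo $q$ and $v_2^TL_2+y_3^TL_3\equiv0$. For a row vector $a\in\F_q^u$, let $w(a)\in\{0,1\}^{u\ell}$ list the binary digits of its entries. Then $w(a)^TQL_3=w(a)^T\Gamma=a$.

The $m$ rows of $qT^{-1}$ are integral, because $T\Z^m\supset q\Z^m$. They are orthogonal to $T\Z^m$ modulo $q$ and have length at most $(1+m^{-3})q^R$. Use each of them as $(v_1,v_2)$, with $y_3=-Q^Tw(v_2^TL_2)$.

For the remaining $h$ vectors take $v_1=v_2=0$. In each of the $u$ blocks of $\Gamma$, the vectors $2\mathbf e_i-\mathbf e_{i+1}$ and the vector of binary digits of $q$ satisfy $w^T\Gamma\equiv0$, where $\mathbf e_i$ denotes a unit vector. They are independent, by the determinant computation in Lemma~\ref{lem:block}. They give $u\ell$ choices $y_3=Q^Tw$, which span the range of $Q^T$. The other $3u\ell$ choices are $y_3=\mathbf e_i-Q^Tw(a_i)$, where $a_i$ is row $i$ of $L_0$. Since $Q=(Q_0\ I)$, these $h$ choices are independent.

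In the coordinates $(v_1,v_2,y_3)$ the $M$ vectors form a nonsingular block triangular matrix. In every case $\|y_3\|\le m^2$ and $\|E_3^Ty_3\|\le m^4$. As $q^R\ge m^{46}$, each vector~\eqref{eq:dual} has length at most $(1+o(1))q^R$, and~\eqref{eq:rate} completes the proof.
\end{proof}

The unauthorised receiver sees only $G$ and $\bJ$. In place of an argument about his energy landscape we give a reduction, which applies to every efficient attack.

\begin{proof}[Proof of Theorems~\ref{thm:hide}(b) and~\ref{thm:main}(b)]
The maps $w\mapsto w^TL_0$ on $\{0,1\}^{3u\ell}$ form a universal hash family. By the leftover hash lemma~\cite{HILL}, for uniform $w$ the pair $(L_0,w^TL_0)$ is within statistical distance $\frac12(q^u2^{-3u\ell})^{1/2}\le q^{-u}$ of uniform. Applying this to each row of $Q_0$, we may replace $L=\binom{L_2}{L_3}$ by a uniform matrix. We may also omit the truncation of $E$. Now $LS+rE=r(LS'+E)$, where $S'=r^{-1}S$ is uniform. The LWE assumption, applied to one column at a time, lets us replace this matrix by a uniform one. Thus $X$ is indistinguishable from uniform, whatever $X_0$ is.

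For uniform $X$, the matrix $G$ is uniform conditioned on the rows in a random $N$-element set being independent. Let $f$ be its density with respect to the uniform distribution, and let $\pi_a\ge1-q^{a-N}/2$ be the probability that $a$ uniform rows are independent. Two sets of $N$ uniform rows with $a$ rows in common are both independent with probability $\pi_N^2/\pi_a$. Hence
\[
\mathbb E f^2=\mathbb E\,\pi_a^{-1}\le1+\mathbb E\,q^{a-N}=1+e^{-\Omega(N)},
\]
since the overlap $a$ of two random sets is hypergeometric with mean at most $RN$. So this distribution is within negligible statistical distance of uniform, which proves the claim about $G$.

Finally, replace $G$ in~\eqref{eq:channel} by a uniform matrix. Its first $u$ columns, the padding and the noise then form an LWE instance. Their contribution to $\bJ$ is indistinguishable from a uniform vector, which masks all the other terms.
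\end{proof}

The authors of~\cite{SKM} stressed fast decryption, and named the size of the dense key as a drawback. Both points can be met if the public code is allowed to be random over a ring. Let $n$ be a power of two, $\cR=\Z[x]/(x^n+1)$ and $\cR_q=\cR/q\cR$, with $q\equiv1\pmod{2n}$ a polynomially bounded prime. We identify ring elements with their $n$ coefficients. The \emph{ring-LWE assumption}~\cite{LPR}, in the form we use, states that up to $n$ pairs $(a,as+e)$ are indistinguishable from uniform. Here each $a$ is uniform, each $e$ is noise of width at least $n$, and $s$ is either uniform or distributed like $e$.

\begin{theorem}\label{thm:ring}
Fix $R=1-j/t$ and $\delta>0$, and let $n$ and $q\ge n^{46t}$ be as above. There is a system~\eqref{eq:channel}, with $G$ a matrix over $\cR_q$ and $N/M\to R$, whose key size, encryption time and decryption time are $O(M^{1+\delta})$. It corrects noise of width $\sigma\le(1-\delta)\sigma_c$ except with negligible probability. Under the ring-LWE assumption, $G$ is indistinguishable from a uniform matrix over $\cR_q$ with invertible top square block. If also $\sigma\ge n$ and the first ring entry of $\bxi$ is uniform, then $\bJ$ is indistinguishable from uniform given $G$.
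\end{theorem}

\begin{proof}
Take $m=\Theta(n^\gamma)$ for a small constant $0<\gamma<1/4$, and take $\cC$, $X_0$ and $T_0$ from Lemmas~\ref{lem:lift} and~\ref{lem:base}. Now $\theta\ge n^{45}$, so the proof of Lemma~\ref{lem:lift} gives $\|\tau^{-1}T_0-I\|=O(rm^4n^{-15})=O(n^{-14})$.

Use~\eqref{eq:key} over $\cR_q$ with $P=I$, $u=1$ and $h=\ell+2$. Thus $N=Rmn$ and $M=(m+h)n$, and~\eqref{eq:rate} still holds. Let the entries of $E$, and further elements $f_i,f_i'$, be noise of width $n$ truncated at $n^2$. For a uniform element $a$ and a uniform unit $a'$, put
\[
L_3=\bigl(a,\ a',\ (2^i-f_ia-f_i'a')_{0\le i<\ell}\bigr)^T .
\]
Then $QL_3=\Gamma$, where row $i$ of $Q_0$ is $(f_i,f_i')$.

Multiplication by a truncated noise element has norm at most $n^3$. In the proof of Theorem~\ref{thm:hide}(a) we therefore have $\|e\|_\infty\le n^8\tau<q/6$ and $\|U^{\pm1}\|\le n^4$. The matrix $U$ preserves $\Lambda(\cC)\otimes\cR$, which consists of $n$ interleaved copies of $\Lambda(\cC)$, and $\|\tau^{-1}T-I\|=O(n^{-6})$. So $\|z-\bz'/\tau\|=o(1)$, and each copy is decoded as in Theorem~\ref{thm:main}(a). The total failure probability is $n\,m^{-\omega(1)}$, which is negligible. With fast multiplication in $\cR$, all sizes and times are $n\,m^{O(1)}$ with an exponent independent of $\gamma$. This is $O(M^{1+\delta})$ for small $\gamma$.

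For security, note that $f_ia+f_i'a'=a'(f_i\,a/a'+f_i')$. By ring-LWE, $L$ is thus indistinguishable from a uniform column conditioned on one entry being a unit. Conditioning on an efficiently testable event of probability at least $1/2$ preserves indistinguishability. Both this event and the invertibility of the top block of a uniform matrix have probability at least $1-n/(q-1)$. Applying ring-LWE to the columns of $LS'+E$, and then to the first column of $G$, completes the proof as before.
\end{proof}

The construction may be compared with the leading provable trapdoor~\cite{MP}. 1) With gadget base $b$, the computational version of that trapdoor has length $M\approx N(2+\log_bq)$. It therefore needs $R<1/3$, whereas here any rational rate below one is allowed. 2) It tolerates a width of about $q^{1-R/(1-2R)}$ divided by the norm of a secret matrix. Theorem~\ref{thm:main} reaches $q^{1-R}/\sqrt{2\pi e}$, in which both the exponent and the constant are optimal. There are also two drawbacks. 1) The alphabet is a large power of the length. We have not optimised the exponent $46t$, and we claim no practical parameters. 2) Security is conditional, and in Theorem~\ref{thm:main} it rests on LWE in dimension about $M/\ln^3M$ rather than $M$.

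We have shown that, over large prime fields and under the LWE assumption, one code can look uniformly random to the public and saturate Shannon's bound for its owner. Whether this is possible for a binary public code at a constant flip rate, the setting originally considered in~\cite{SKM}, is not settled here. Our method relies on perturbations that carry much entropy and yet are tiny compared with the noise, and we know of no counterpart to them in the Hamming metric. Other questions that remain are the smallest alphabet for which Theorem~\ref{thm:main} holds, and whether the $h$ extra symbols can be dispensed with.

\end{document}
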